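\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\J}{\mathbb{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\diag}{\mathrm{diag}}

\title{Minimal Cascades for Stable Linear Quantum Systems Need Exponential Gain in the Worst Case, and Bounded Gain Takes Linearly Many Extra Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies how much amplification must take place inside a pure cascade of stable one-mode oscillators that realizes a stable linear quantum stochastic system. For every $g>1$ and every $n$, we exhibit an $n$-mode system of $H^{\infty}$ norm $g$ with the following property. Any such cascade with at most $n+k$ oscillators that reproduces it, within a tolerance depending only on $g$, contains a subcascade of gain at least $c_g\,g^{n/(96(k+1))}$, however many auxiliary fields it uses. The system is a single parametric amplifier coupled to passive modes, with time constants spread over a range exponential in $n$. Two constructions complement this bound, and both apply to every stable system with $n$ modes, $m$ fields and norm $g$. The first has error at most $\delta$, uses $n$ oscillators and no auxiliary fields, and has internal gain at most $(2ng/\delta)^{cn}$. The second is exact, uses at most $4n$ oscillators together with static squeezers and $4m$ auxiliary fields, and has internal gain at most $4g^3$. In the worst case, therefore, a number of extra oscillators proportional to $n$ is necessary and sufficient for internal gain independent of $n$.
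\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear quantum stochastic systems model networks of cavities, parametric amplifiers and beam splitters driven by bosonic fields \cite{JNP08,NJD09,GJN10}. When such a system serves as a coherent controller or a filter, its design yields a transfer function, which must then be assembled from elementary devices. The simplest architecture is the pure cascade, in which the fields pass once through a chain of one-mode oscillators.

Nurdin \cite{Nur10} and Petersen \cite{Pet11} showed that the transfer function of a completely passive system always has a pure cascade realization. Nurdin, Grivopoulos and Petersen \cite{NGP16} extended this to active systems with a generic drift matrix, by means of a symplectic Schur decomposition. In their main example the cascade even consumes less pump power than the device it replaces. The result has since been recast in Krein spaces \cite{GNP16}, applied to identification \cite{LG17}, and extended to systems with delays \cite{THM18}. Realizations that use feedback were developed in \cite{GP15}, and the sensitivity of a given cascade to parameter errors was studied in \cite{VPJ17}. In operator theory it has long been known that a $J$-unitary rational function need not have a minimal factorization into elementary $J$-unitary factors \cite{AG88}.

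An existence theorem does not say whether the cascade can be built. Every part of a passive cascade has gain one, but one part of an active cascade may squeeze the field strongly and a later part undo the squeezing. Squeezing is hard to produce and easily spoiled by loss. The practical value of cascade synthesis thus depends on whether a system of modest gain has a cascade, exact or approximate, whose internal gain is also modest. The question is akin to those about the ordering of sections in digital filters \cite{Jac70} and about well-conditioned approximate diagonalization \cite{Dav07}. We know of no earlier bound, in either direction, for active quantum systems.

We show that the answer depends on the number of oscillators. Throughout, the target system and all sections of a cascade are stable. There are $n$-mode systems of any prescribed gain $g>1$ for which every sufficiently accurate $n$-mode cascade has internal gain exponential in $n$. This holds throughout an $H^{\infty}$ ball whose radius does not depend on $n$, so genericity offers no protection. With $k$ extra oscillators, any number of auxiliary fields, and sections of up to $r$ modes, the gain is still exponential in $n/(r(k+1))$ (Theorem \ref{thm:lower}). These systems have widely separated time constants, but the effect is already severe for small $n$. We give a seven-mode amplifier with 6 dB of gain whose cascade approximations on a single field, without static squeezers, need a section with about 88 dB.

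In the other direction, we prove that every stable system can be approximated by a minimal cascade on its own fields, with a gain bound that matches the lower bound up to a factor of order $\log n$ in the exponent (Theorem \ref{thm:minimal}). We also prove that with $4n$ oscillators and some auxiliary fields, every stable system has an exact cascade whose internal gain is bounded in terms of $g$ alone (Theorem \ref{thm:bounded}).

The lower bound comes from a parity constraint. An oscillator has two poles, so real poles must be realized in pairs, as in the factorizations of \cite{NGP16,THM18}. An oscillator whose real poles are far apart has large gain. We show that a system of small gain can force such a pairing, and that the sign of a Pfaffian protects it against perturbations. This use of a Pfaffian is modelled on Kitaev's invariant for unpaired Majorana modes \cite{Kit01}.

Section \ref{sec:prelim} fixes notation and defines internal gain. Section \ref{sec:sign} relates the gain of a transfer function to the sign of its determinant on the positive real axis. Section \ref{sec:lower} proves the lower bounds and states the upper bound for minimal cascades, whose proof is in the appendix. Section \ref{sec:bounded} constructs cascades of bounded gain, and Section \ref{sec:conclusion} concludes.

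\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}
We write $\imath=\sqrt{-1}$, and use $^*$, $^{\top}$ and $^{\dag}$ for the conjugate (or operator adjoint), transpose and conjugate transpose. Let $\J_m=I_m\otimes\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$, with the subscript usually omitted. The norm $\|\cdot\|$ of a matrix or operator is the operator norm.

For a rational matrix $F$, put $F^{\sim}(s)=F(-s^*)^{\dag}$. Its \emph{gain} is $\|F\|_{\infty}=\sup_{\omega\in\mathbb{R}}\|F(\imath\omega)\|$ and its \emph{degree} is its McMillan degree. It is \emph{real} if its coefficients are real, \emph{stable} if it is proper with all poles in $\Re s<0$, \emph{antistable} if $F(-s)$ is stable, and \emph{inner} if it is square and stable with $F^{\sim}F=I$. A stable $F$ satisfies $\|F(x)\|\le\|F\|_{\infty}$ for $x>0$. The \emph{logarithmic length} of a subset of $(0,\infty)$ is its measure with respect to $dx/x$.

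\subsection{Stable linear quantum stochastic systems}
A system with $n$ modes and $m$ fields is described in quadrature form by $dx=Ax\,dt+B\,dw$, $dy=Cx\,dt+D\,dw$. Its real coefficient matrices obey the physical realizability conditions \cite{JNP08,GJN10}
\begin{equation}
A\J_n+\J_nA^{\top}+B\J_mB^{\top}=0,\quad \J_nC^{\top}+B\J_mD^{\top}=0,\quad D\J_mD^{\top}=\J_m. \label{eq:pr}
\end{equation}
The symplectic matrix $D$ is orthogonal unless ideal static squeezers are present. Let $\Sys(n,m)$ be the set of transfer functions $D+C(sI-A)^{-1}B$ of such systems with $A$ Hurwitz. In particular, $\Sys(0,m)$ is the symplectic group. We use the following standard description.

\begin{proposition}[\cite{AG88}]
\label{prop:AG}
Let $A$ and $C$ be real with $A$ Hurwitz, and let $H$ be invertible and either Hermitian or skew-Hermitian. Put $\Omega_H=\int_0^{\infty}e^{A^{\top}t}C^{\top}HCe^{At}dt$. If $\Omega_H$ is invertible, then
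$$
F_H(s)=I-C(sI-A)^{-1}\Omega_H^{-1}C^{\top}H
$$
is a minimal realization, $F_H^{\sim}HF_H=H$, and
\begin{equation}
\det F_H(s)=\det(sI+A)/\det(sI-A). \label{eq:det}
\end{equation}
Conversely, let $H\in\{I,\J\}$ and let $F$ be real and stable, with $F(\infty)=I$ and $F^{\sim}HF=H$. If $(A,C)$ comes from a minimal realization of $F$, then $\Omega_H$ is invertible and $F=F_H$.
\end{proposition}

For $A$ Hurwitz and $D$ symplectic, (\ref{eq:pr}) says that $\Omega_{\J}=\J_n$ and $B=-\Omega_{\J}^{-1}C^{\top}\J D$. Hence $\Sys(n,m)$ consists of the real stable $2m\times2m$ functions $T$ with $T^{\sim}\J T=\J$ whose determinant has degree $2n$; compare \cite{SP12}. The class is closed under transposition, and numbers of modes add under multiplication. Since $T^{-1}=\J^{-1}T^{\sim}\J$, the inverse of $T$ is antistable and $\|T^{-1}\|_{\infty}=\|T\|_{\infty}\ge1$.

\subsection{Cascades and their internal gain}

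\begin{definition}
\label{def:cascade}
A \emph{cascade} on $M$ fields is a list of sections $T_j\in\Sys(n_j,M)$, $j=1,\ldots,N$. It has $\sum_jn_j$ modes, transfer function $T=T_N\cdots T_1$, and \emph{internal gain}
$$
\Gamma=\max_{i\le j}\|T_j\cdots T_i\|_{\infty}.
$$
It is \emph{pure} if every $n_j\le1$, and \emph{strict} if every $T_j(\infty)$ is orthogonal. It \emph{realizes} $\Xi\in\Sys(n,m)$ \emph{within} $\delta$ if $M\ge m$ and
$$
\big\|\,[\,I_{2m}\ \ 0\,]\,T-[\,\Xi\ \ 0\,]\,\big\|_{\infty}\le\delta .
$$
The realization is \emph{exact} if $\delta=0$. The last $M-m$ fields are called \emph{auxiliary}.
\end{definition}

No condition is placed on the auxiliary outputs. Any feedforward network of stable devices can be written as a cascade, by letting each section act as the identity on the fields it does not touch. The cascades of \cite{NGP16} are pure and exact, and have $n$ modes and no auxiliary fields. They are strict when $\Xi(\infty)$ is orthogonal. A subcascade of gain $\Gamma$ driven by vacuum produces $20\log_{10}\Gamma$ dB of squeezing at some frequency, possibly infinite.

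\section{Gain and the sign of the determinant}
\label{sec:sign}

This section shows that a system with few modes and small gain cannot change the sign of a determinant over a long part of the positive real axis. The tool is a projection attached to each transfer function.

Let $L^2=L^2(\mathbb{R};\mathbb{R}^{2m})$. Let $L^2_+$ and $L^2_-$ be the subspaces of signals supported on $t>0$ and $t<0$, with orthogonal projections $P_+$ and $P_-$. A real rational matrix bounded on the imaginary axis acts on $L^2$ as a Fourier multiplier. It is stable exactly when it leaves $L^2_+$ invariant, and antistable exactly when it leaves $L^2_-$ invariant. We equip $L^2$ with the symplectic form $[f,h]=\langle f,\J h\rangle$, to which the words \emph{skew-orthogonal} and \emph{nondegenerate} refer.

For a real stable $T$ with minimal realization $(A,B,C,D)$, let $\K_T\subset L^2_+$ be the space of free responses $t\mapsto Ce^{At}v$. For $x>0$, let $e_x(t)=\sqrt{2x}\,e^{-xt}$ for $t>0$ and $e_x(t)=0$ otherwise, so that $\langle e_x,e_y\rangle=2\sqrt{xy}/(x+y)$.

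\begin{lemma}
\label{lem:proj}
Let $T\in\Sys(n,m)$ and $\Pi_T=P_+-TP_+T^{-1}$. Then $\Pi_T$ is the skew-orthogonal projection onto the $2n$-dimensional space $\K_T$. Moreover, $TL^2_-=L^2_-\oplus\K_T$, $\|\Pi_T\|\le\|T\|_{\infty}^2$, and for $x,y>0$ and $u,v\in\mathbb{R}^{2m}$,
\begin{equation}
\langle e_xu,\Pi_T\J e_yv\rangle=\langle e_x,e_y\rangle\,u^{\top}\big(\J-T(x)\J T(y)^{\top}\big)v. \label{eq:kernel}
\end{equation}
If $T$ is instead real and inner, then $\Pi_T$ is the orthogonal projection onto $\K_T$, and again $TL^2_-=L^2_-\oplus\K_T$.
\end{lemma}

\begin{proof}
Since $T$ preserves the form, $P_+$ and $TP_+T^{-1}$ are the skew-orthogonal projections onto $L^2_+$ and onto its subspace $TL^2_+$. Taking skew-orthogonal complements gives $TL^2_-\supset L^2_-$. The difference of the two projections is the skew-orthogonal projection onto $L^2_+\cap TL^2_-=P_+TL^2_-$, which equals $\K_T$ by controllability. The same argument, with the inner product in place of the form, covers inner $T$.

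From $\Pi_T=TP_-T^{-1}-P_-$ we get $\Pi_T=P_+\Pi_T=P_+TP_-T^{-1}$, and the norm bound follows. Finally, $T^{-1}\J=\J T^*$, so $\Pi_T\J=P_+\J-TP_+\J P_+T^*$. Evaluating Laplace transforms at $x$ shows that $P_+T^*e_xu=e_xT(x)^{\top}u$, which gives (\ref{eq:kernel}).
\end{proof}

\begin{lemma}
\label{lem:pert}
Let $\K\subset L^2$ be finite dimensional and nondegenerate, with skew-orthogonal projection $\Pi$, and let $p\ge\max(1,\|\Pi\|)$. Let $\mathcal{E}:\K\to L^2$ be linear with $\|\mathcal{E}\|\le\epsilon\le1/(6p)$. Then $(I+\mathcal{E})\K$ is nondegenerate and has the same dimension as $\K$, and its skew-orthogonal projection $\Pi'$ satisfies $\|\Pi'-\Pi\|\le12p^2\epsilon$. For orthogonal projections, the same dimension statement and estimate hold for any finite-dimensional $\K$, with $p=1$.
\end{lemma}

\begin{proof}
Let $H=\J$ or $H=I$ according to the case. Let $O$ be an isometry from a Euclidean space onto $\K$, and let $\Omega=O^*HO$. Then $\Pi=O\Omega^{-1}O^*H$, so $\|\Omega^{-1}\|\le p$. Put $O'=(I+\mathcal{E})O$ and $\Omega'=O'^*HO'$. Since $\|\Omega'-\Omega\|\le3\epsilon\le1/(2p)$, the matrix $\Omega'$ is invertible, with $\|\Omega'^{-1}\|\le2p$ and $\|\Omega'^{-1}-\Omega^{-1}\|\le6p^2\epsilon$. Therefore $\Pi'=O'\Omega'^{-1}O'^*H$ differs from $\Pi$ by at most $6p\epsilon+6p^2\epsilon$.
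\end{proof}

The next lemma says that a change of rank $d$ in $\Pi_T$ is felt near at most $d$ time scales, and that the size of the change enters only through its logarithm.

\begin{lemma}
\label{lem:windows}
Let $T\in\Sys(n,M)$ and $T_0\in\Sys(n_0,M)$ have gains at most $\gamma$. Suppose that $\Pi_T-\Pi_{T_0}$ is within $\eta\in(0,1]$ of an operator of rank at most $d$. Then the set of $x>0$ for which
$$
\|T(x)\J T(x)^{\top}-T_0(x)\J T_0(x)^{\top}\|>3\eta
$$
is covered by at most $d$ intervals, each of logarithmic length $4\log(16\gamma^2/\eta)$.
\end{lemma}

\begin{proof}
Let $h=2\log(16\gamma^2/\eta)$ and $\zeta=e^{-h/2}\le1/16$. It suffices to show that the set contains no points $x_0<\cdots<x_d$ with $\log(x_{i+1}/x_i)\ge h$ for all $i$. Indeed, the intervals of logarithmic radius $h$ about a maximal family of points separated in this way then cover the set.

Suppose such points exist, and let $c_{ij}=\langle e_{x_i},e_{x_j}\rangle$. Then $c_{ii}=1$ and $c_{ij}\le2\zeta^{|i-j|}$, so $\sum_{j\ne i}c_{ij}\le8\zeta$. The matrix
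$$
K(x,y)=T_0(x)\J T_0(y)^{\top}-T(x)\J T(y)^{\top}
$$
has norm at most $2\gamma^2$. Choose real unit vectors $u_i,v_i$ with $u_i^{\top}K(x_i,x_i)v_i>3\eta$. Using (\ref{eq:kernel}), define a matrix of size $d+1$ by
$$
G_{ij}=\langle e_{x_i}u_i,(\Pi_T-\Pi_{T_0})\J e_{x_j}v_j\rangle=c_{ij}\,u_i^{\top}K(x_i,x_j)v_j .
$$
Its diagonal entries exceed $3\eta$. Its off-diagonal part has absolute row and column sums at most $16\gamma^2\zeta=\eta$. Hence all its singular values exceed $2\eta$.

On the other hand, the Gram matrices of the families $e_{x_i}u_i$ and $e_{x_j}v_j$ have norm at most $1+8\zeta\le2$. By the hypothesis, $G$ is then within $2\eta$ of a matrix of rank at most $d$. This is a contradiction.
\end{proof}

To pass from Lemma \ref{lem:windows} to determinants, recall that $\mathrm{Pf}(X\J X^{\top})=\det X$. The Pfaffian cannot change sign along a segment of invertible real skew-symmetric matrices. So for real matrices $X$ and $X_0$,
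\begin{equation}
\|X\J X^{\top}-X_0\J X_0^{\top}\|<\sigma_{\min}(X_0\J X_0^{\top})\ \Longrightarrow\ \det X\,\det X_0>0, \label{eq:pf}
\end{equation}
where $\sigma_{\min}$ is the least singular value.

\begin{corollary}
\label{cor:length}
If $T\in\Sys(r,M)$ has gain at most $\gamma$, then $\{x>0:\det T(x)<0\}$ has logarithmic length at most $16r\log(8\gamma)$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:windows} with $T_0=I$, $\eta=1/4$ and $d=2r$. By (\ref{eq:pf}), $\det T(x)>0$ outside at most $2r$ intervals of logarithmic length $8\log(8\gamma)$.
\end{proof}

\section{The internal gain of cascades with few oscillators}
\label{sec:lower}

We first construct systems of small gain whose determinant is negative on a long interval. Fix $g>1$ and put $\mu=\sqrt g$. Given $\alpha_1,\ldots,\alpha_n>0$, let
\begin{equation}
\beta(s)=\prod_{j=1}^n\frac{s-\alpha_j}{s+\alpha_j},\quad Z=\frac{1+\beta}{1-\beta},\quad
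\Xi=\diag\left(\frac{Z-\mu}{Z+\mu^{-1}},\frac{Z-\mu^{-1}}{Z+\mu}\right). \label{eq:family}
\end{equation}
The function $Z$ is odd, has degree $n$, has positive real part in $\Re s>0$, and has a pole at infinity. The two diagonal entries $f_1,f_2$ of $\Xi$ are therefore stable of degree $n$, and $f_1(s)f_2(-s)=1$. Thus $\Xi\in\Sys(n,1)$ and $\Xi(\infty)=I$. On the imaginary axis $Z$ takes every imaginary value, so $\|\Xi\|_{\infty}=\mu^2=g$.

This system has a simple realization. With $s$ in place of $Z$, it is a degenerate parametric amplifier pumped at the fraction $(g-1)/(g+1)$ of its threshold amplitude. Foster's expansion reads $Z(s)=\kappa_0s+\sum_{l=1}^{n-1}\kappa_l/(s+\imath\omega_l)$ with all $\kappa_l>0$. It shows that $\Xi$ results from coupling such an amplifier passively to $n-1$ lossless modes with detunings $\omega_l$.

Let $\Xi_{n,g}$ be the system (\ref{eq:family}) with $\alpha_j=\mu^{j-1/2}$. Geometric spacing of zeros is a device from Newman's rational approximation of $|x|$ \cite{New64}. Put
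$$
\theta=\frac{g^{1/4}-1}{g^{1/4}+1},\qquad \delta_g=\frac{\theta^2}{48g^5}.
$$
Every $x\in[1,\mu^n]$ is within a factor $\sqrt{\mu}$ of some $\alpha_j$. Hence $|\beta(x)|\le\theta$, that is, $\mu^{-1/2}\le Z(x)\le\mu^{1/2}$. It follows that
\begin{equation}
\det\Xi_{n,g}(x)=\frac{Z(x)-\mu}{Z(x)+\mu}\cdot\frac{Z(x)-\mu^{-1}}{Z(x)+\mu^{-1}}\le-\theta^2
\quad\text{for }1\le x\le g^{n/2}. \label{eq:neg}
\end{equation}

Without auxiliary fields, the consequence of (\ref{eq:neg}) can be seen directly, and the large gain occurs in a single oscillator.

\begin{proposition}
\label{prop:onefield}
Suppose that a pure cascade on one field, with any number of modes, realizes $\Xi_{n,g}$ within $\delta<\theta^2/g$. Then some section satisfies $\|T_j(0)\|\,\|T_j(\infty)\|>g^{n/2}$. This section has gain greater than $g^{n/4}$, and greater than $g^{n/2}$ if the cascade is strict.
\end{proposition}

\begin{proof}
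On $[1,g^{n/2}]$ the least singular value of $\Xi_{n,g}(x)$ is at least $\theta^2/g$, so $\det T(x)<0$ there. No $\det T_j$ can then vanish on this interval, and one of them is negative throughout it. By (\ref{eq:det}), that section has real poles $-a$ and $-b$ with $a<1$ and $b>g^{n/2}$.

Write $T_j(s)T_j(\infty)^{-1}=F_{\J}(s)$ as in Proposition \ref{prop:AG}, and let $\Omega=\Omega_{\J}$. Apart from the eigenvalue $1$, the matrix $F_{\J}(0)=I+CA^{-1}\Omega^{-1}C^{\top}\J$ has the same eigenvalues as
$$
I+A^{-1}\Omega^{-1}C^{\top}\J C=-A^{-1}\Omega^{-1}A^{\top}\Omega=-(\det A)A^{-2}.
$$
Here we used $A^{\top}\Omega+\Omega A+C^{\top}\J C=0$ and the fact that $\Omega$ is a multiple of $\J_1$. Thus $-b/a$ is an eigenvalue of $T_j(0)T_j(\infty)^{-1}$. A symplectic matrix and its inverse have equal norms, so the claim follows.
\end{proof}

\begin{example}
\label{ex:seven}
Zolotarev's optimal choice of $\alpha_j\in[1,\rho]$ \cite{Wac13} gives
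$$
|\beta(x)|\le2\exp\left(-\frac{\pi^2n}{2\log(4\rho)}\right)\quad\text{on }[1,\rho];
$$
see \cite[Section 3]{BT17}. Take $g=2$, $n=7$ and $\rho=25000$. Then $|\beta|<0.1$ and $9/11<Z<11/9$ on $[1,\rho]$, so $f_1<-0.099$ and $f_2>0.049$ there. The proof of Proposition \ref{prop:onefield} now applies with $\delta=0.049$.

The target is a 6 dB amplifier, pumped at one third of threshold. Every strict pure cascade on one field that realizes it within $0.049$ contains an oscillator of gain above $25000$, which is about 88 dB. If static squeezers are allowed, some section still has gain above $158$, which is about 44 dB.
\end{example}

\begin{remark}
The large gain is present on the links of the cascade. Let $R_j=T_N\cdots T_{j+1}$, so that $T_j=R_j^{-1}R_{j-1}$. For a strict cascade as in Proposition \ref{prop:onefield}, one of these two tails $R$ has $\|R\|_{\infty}^2>g^{n/2}$. Losing a fraction $\eta$ of the power at its input admits vacuum noise that contributes $\eta RR^{\dag}$ to the output spectrum. This contribution is small only if $\eta$ is exponentially small in $n$.
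\end{remark}

Auxiliary fields defeat the argument just given, because they contribute their own factor to the determinant. Lemma \ref{lem:windows} limits what this factor can do, and yields the main result of this section.

\begin{theorem}
\label{thm:lower}
Let $g>1$, $n,r\ge1$ and $k\ge0$. Suppose that a cascade on any number of fields has at most $n+k$ modes in all and at most $r$ modes in each section. If it realizes $\Xi_{n,g}$ within $\delta_g$, then its internal gain satisfies
$$
\Gamma\ge\frac{\theta}{16}\;g^{\,n/(96\,r(k+1))}.
$$
\end{theorem}

\begin{proof}
Transposing all sections and reversing their order preserves $\Gamma$ and the numbers of modes. Since $\Xi_{n,g}$ is diagonal, we may therefore assume that the first two \emph{columns} of $T$ are within $\delta_g$ of those of $T_0=\diag(\Xi_{n,g},I)$.

Let $f\in\K_{T_0}$. By Lemma \ref{lem:proj}, $h=T_0^{-1}f$ lies in $L^2_-$. Only its first two components can be nonzero, and $\|h\|\le g\|f\|$. The signal $P_+Th$ lies in $\K_T$, and
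$$
\|P_+Th-f\|=\|P_+(T-T_0)h\|\le g\delta_g\|f\|.
$$
Apply Lemma \ref{lem:pert} with $p=g^2$ and $\epsilon=g\delta_g$. It gives a nondegenerate subspace of $\K_T$ of dimension $2n$, whose skew-orthogonal projection $\Pi'$ satisfies
$$
\|\Pi'-\Pi_{T_0}\|\le12g^5\delta_g=\theta^2/4 .
$$
As $\dim\K_T\le2n+2k$, the operator $\Pi_T-\Pi'$ has rank at most $2k$.

Both $T$ and $T_0$ have gain at most $2\Gamma$, because $g\le\Gamma+\delta_g$ and $\Gamma\ge1$. Put $\Lambda=\log(16\Gamma/\theta)$, and apply Lemma \ref{lem:windows} with $\gamma=2\Gamma$, $\eta=\theta^2/4$ and $d=2k$. Outside at most $2k$ intervals of logarithmic length $8\Lambda$, we obtain
$$
\|T(x)\J T(x)^{\top}-T_0(x)\J T_0(x)^{\top}\|\le3\theta^2/4 .
$$
For $x\in[1,g^{n/2}]$, the matrix $T_0(x)\J T_0(x)^{\top}=\diag(\det\Xi_{n,g}(x)\,\J_1,\J)$ has least singular value at least $\theta^2$, by (\ref{eq:neg}). So (\ref{eq:pf}) shows that $\det T(x)<0$ on the part of $[1,g^{n/2}]$ outside those intervals.

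This part is a union of at most $2k+1$ intervals. On each of them no $\det T_j$ vanishes, so some $\det T_j$ is negative throughout. By Corollary \ref{cor:length}, each has logarithmic length at most $16r\log(8\Gamma)\le16r\Lambda$. Adding lengths gives
$$
\tfrac n2\log g\le16k\Lambda+16r(2k+1)\Lambda\le48r(k+1)\Lambda ,
$$
which is the stated inequality.
\end{proof}

By the triangle inequality, the same bound holds at tolerance $\delta_g/2$ for every system within $\delta_g/2$ of $\Xi_{n,g}$. In particular it holds, with $k=0$ and $r=1$, for every exact cascade that the method of \cite{NGP16} produces anywhere in this ball.

The next theorem shows that growth of about this order is the worst that can happen. It makes no genericity assumption, and its proof is given in the appendix.

\begin{theorem}
\label{thm:minimal}
There is an absolute constant $c$ with the following property. Let $n\ge1$, let $\Xi\in\Sys(n,m)$ have gain $g$, and let $0<\delta\le1$. Then $\Xi$ is realized within $\delta$ by a pure cascade with $n$ modes, no auxiliary fields, and internal gain at most $(2ng/\delta)^{cn}$. The cascade is strict if $\Xi(\infty)$ is orthogonal.
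\end{theorem}

\begin{remark}
Theorem \ref{thm:minimal} implies that minimal pure cascades are dense in $\Sys(n,m)$ for each fixed $m$. For $m<n$ this does not follow directly from the genericity theorem of \cite{NGP16}, which concerns unconstrained matrices $A$. Indeed, (\ref{eq:pr}) forces $A\J+\J A^{\top}$ to have rank at most $2m$.
\end{remark}

\section{Exact cascades of bounded internal gain}
\label{sec:bounded}

We now show that linearly many extra oscillators remove all dependence on $n$. The dynamics will be placed in two passive networks, which cause no growth, and the amplification in three static stages.

Let $\mathcal{C}=I_M\otimes[\,1\ \ \imath\,]$. Then $\mathcal{C}^{\dag}\mathcal{C}=I+\imath\J$, and multiplication by $\mathcal{C}$ is injective on real rational matrices. Every complex $M\times M$ inner function $u$ of degree $d$ determines a real $U\in\Sys(d,M)$ through $\mathcal{C}U=u\mathcal{C}$. These are the stable completely passive transfer functions, and we call them \emph{passive}. Each is a strict pure cascade with $d$ modes, all of whose sections have gain one \cite{Nur10,Pet11}. The following lemma is the classical lossless embedding, written in quadratures.

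\begin{lemma}
\label{lem:embed}
Let $X$ be a real rational $2M\times2m$ matrix of degree at most $d$. Let $X_0$ be a real constant matrix of the same size, and suppose that
$$
X^{\sim}(I+\imath\J)X=X_0^{\top}(I+\imath\J)X_0>0 .
$$
If $X$ is stable, then $X=UX_0$ for a passive $U$ with at most $d$ modes. If $X$ is antistable, then $UX=X_0$ for such a $U$.
\end{lemma}

\begin{proof}
Call the positive matrix $R$, and suppose $X$ is stable. Then $w=\mathcal{C}XR^{-1/2}$ is stable and $w^{\sim}w=I$. Take a minimal complex realization $(A,B,C,D)$ of $w$ with $A^{\dag}+A+C^{\dag}C=0$. The identity $w^{\sim}w=I$ gives $D^{\dag}D=I$ and $B=-C^{\dag}D$ \cite[Chapter 13]{ZDG96}. Thus $w=u_0D$, where $u_0=I-C(sI-A)^{-1}C^{\dag}$ is inner of degree at most $d$. The isometry $D$ equals $u_1\mathcal{C}X_0R^{-1/2}$ for some constant unitary $u_1$. The passive $U$ determined by $u_0u_1$ satisfies $X=UX_0$.

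If $X$ is antistable, the first case gives $X(-s)=U_0(s)X_0$. Take $U(s)=U_0(-s)^{-1}=U_0(s)^{\top}$, which is again passive.
\end{proof}

\begin{theorem}
\label{thm:bounded}
Every $\Xi\in\Sys(n,m)$ of gain $g$ is realized exactly by a pure cascade on $5m$ fields with at most $4n$ modes and internal gain at most $4g^3$. If $\Xi(\infty)$ is orthogonal, there is also a strict cascade with these properties and internal gain at most $6g^4$.
\end{theorem}

\begin{proof}
Let $(A,B,C,D)$ be a minimal realization of $\Xi$, and let $\gamma=1.01g$. Let $\mathcal{X}$ be the class of real functions $L_0+L_1(sI-A)^{-1}B$, with any number of rows. Put $A^{\times}=A-BD^{-1}C$, whose eigenvalues are those of $-A$ by (\ref{eq:det}). We have
$$
(sI-A)^{-1}B\,\Xi(s)^{-1}=(sI-A^{\times})^{-1}BD^{-1}.
$$
So right multiplication by $\Xi^{-1}$ maps $\mathcal{X}$ onto the class of real functions $L_0+L_1(sI-A^{\times})^{-1}BD^{-1}$. In particular, for $X\in\mathcal{X}$, the function $X$ is stable and $X\Xi^{-1}$ is antistable, and both have degree at most $2n$.

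We use the following form of the bounded real lemma \cite[Chapter 13]{ZDG96}. If $F$ is real, square and stable with $\|F\|_{\infty}<\gamma$, then $\gamma^2I-F^{\sim}F$ has a real square spectral factor with the same state and input matrices as $F$. Apply this to $\Xi$, obtaining a factor $V$, and to $\Xi(-s)^{-1}$, obtaining a factor $V'$. Set $W(s)=V'(-s)\Xi(s)$. Then $V,W\in\mathcal{X}$ and
$$
V^{\sim}V=\gamma^2I-\Xi^{\sim}\Xi,\qquad W^{\sim}W=\gamma^2\Xi^{\sim}\Xi-I .
$$
Place each of $V$ and $W$ in the position quadratures of $2m$ auxiliary fields. That is, with $Q=I_{2m}\otimes[\,1\ \ 0\,]^{\top}$ and $a,b>0$, define
$$
X_{a,b}=\begin{bmatrix}\Xi\\ \sqrt a\,QV\\ \sqrt b\,QW\end{bmatrix}\in\mathcal{X}.
$$
Since $Q^{\top}\J Q=0$,
\begin{equation}
X_{a,b}^{\sim}(I+\imath\J)X_{a,b}=(1-a+b\gamma^2)\,\Xi^{\sim}\Xi+(a\gamma^2-b)I+\imath\J . \label{eq:gram}
\end{equation}
Let $X_1$ correspond to $(a,b)=(4/3,\,1/(3\gamma^2))$, and $X_2$ to $(a,b)=(2/(3\gamma^2),\,2/3)$. These choices annul the first and the second coefficient in (\ref{eq:gram}), respectively. Hence
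$$
X_1^{\sim}(I+\imath\J)X_1=t_1I+\imath\J,\qquad
(X_2\Xi^{-1})^{\sim}(I+\imath\J)X_2\Xi^{-1}=t_2I+\imath\J,
$$
where $t_1=\frac43\gamma^2-\frac13\gamma^{-2}$ and $t_2=1+\frac23(\gamma^2-\gamma^{-2})$ both lie in $(1,\frac43\gamma^2]$. Moreover, $X_2=S_0X_1$ for a diagonal symplectic matrix $S_0$ of norm $\sqrt2\,\gamma$.

Let $E=[\,I_{2m}\ \ 0\,]^{\top}$ and $\Sigma=I_m\otimes\diag(1,-1)$. For $i=1,2$, choose $\xi_i>0$ with $\cosh2\xi_i=t_i$, and form the bank of two-mode squeezers
$$
S_i=\diag\left(\begin{bmatrix}\cosh\xi_i\,I&\sinh\xi_i\,\Sigma\\ \sinh\xi_i\,\Sigma&\cosh\xi_i\,I\end{bmatrix},\,I_{6m}\right).
$$
Then $S_i$ is symplectic, $\|S_i\|^2\le2t_i\le\frac83\gamma^2$, and $(S_iE)^{\top}(I+\imath\J)S_iE=t_iI+\imath\J>0$. Lemma \ref{lem:embed} gives passive $U_1$ and $U_2$, each with at most $2n$ modes, such that $X_1=U_1S_1E$ and $U_2X_2\Xi^{-1}=S_2E$. Therefore
\begin{equation}
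T=S_2^{-1}\,U_2\,S_0\,U_1\,S_1 \label{eq:five}
\end{equation}
satisfies $TE=E\Xi$. The upper right block of $T^{\sim}\J T=\J$ now reads $\Xi^{\sim}\J T_{12}=0$. So $T$ is block diagonal with first block $\Xi$.

Replace $U_1$ and $U_2$ in (\ref{eq:five}) by their passive cascades. All sections except the three squeezing stages have gain one, so
$$
\Gamma\le\|S_2\|\,\|S_0\|\,\|S_1\|\le\tfrac{8\sqrt2}{3}\gamma^3\le4g^3 .
$$

For the last assertion, call these sections $T_1,\ldots,T_N$. Put $D_0=I$ and $D_j=T_j(\infty)\cdots T_1(\infty)$. The sections $D_j^{-1}T_jD_{j-1}$ equal $I$ at infinity, and their product is $T(\infty)^{-1}T$. The last of them is the identity. Replace it by the orthogonal matrix $\diag(D,I)$, so that the cascade again realizes $\Xi$. For $i\le j<N$, the product of the new sections from $i$ to $j$ is $D_j^{-1}T_j\cdots T_iD_{i-1}$. Its gain is at most $(\|S_0\|\,\|S_1\|)^2\le\frac{16}{3}\gamma^4\le6g^4$.
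\end{proof}

Theorems \ref{thm:lower}, \ref{thm:minimal} and \ref{thm:bounded} combine as follows.

\begin{corollary}
\label{cor:summary}
Fix $g>1$. For $\Xi\in\Sys(n,m)$, take the infimum of the internal gain over pure cascades with at most $n+k$ modes that realize $\Xi$ within $\delta_g$. Let $\Gamma^*(n,k)$ be the supremum of this quantity over all $m$ and all $\Xi$ of gain at most $g$.
\begin{description}
\item[(i)] There are $c_1,c_2>0$, depending only on $g$, such that $c_1n\le\log\Gamma^*(n,0)\le c_2\,n\log n$ for all large $n$.
\item[(ii)] $\Gamma^*(n,3n)\le4g^3$ for all $n$, whereas $\Gamma^*(n,k_n)\to\infty$ whenever $k_n/n\to0$.
\end{description}
\end{corollary}

If instead $g\ge n$ and $n$ is large, Theorems \ref{thm:lower} and \ref{thm:minimal} place $\log\Gamma^*(n,0)$ between two absolute constant multiples of $n\log g$.

\section{Conclusion}
\label{sec:conclusion}

A stable linear quantum system of modest gain may have only minimal cascades of exponentially large internal gain, even when a fixed error is tolerated. The cause is a forced pairing of distant real poles. Auxiliary fields, sections of bounded size and $o(n)$ extra oscillators do not suffice to keep the gain bounded. With $4n$ oscillators and $4m$ auxiliary fields, however, every stable system has an exact pure cascade whose internal gain depends only on its $H^{\infty}$ norm.

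We have not determined whether the factor $\log n$ in Corollary \ref{cor:summary} is necessary, or whether the exponent $n/(k+1)$ has the right order for intermediate $k$. It also remains open whether approximate minimal cascades of polynomial gain exist when the time constants of the system span only a polynomial range.

\appendix
\section*{Appendix: Proof of Theorem \ref{thm:minimal}}

In this appendix all inner functions are real, have size $2m\times2m$, and equal $I$ at infinity. Such a function $\Phi$ is $F_I$ for some pair $(A,C)$, in the notation of Proposition \ref{prop:AG}. Define
$$
\Delta(\Phi)=|\det\Omega_{\J}|/\det\Omega_I,\qquad \Delta(I)=1 .
$$
This is the determinant of the symplectic form in an orthonormal basis of $\K_{\Phi}$. When $\Delta(\Phi)>0$, we write $\hat\Phi=F_{\J}$ for the same pair, so that $\K_{\hat\Phi}=\K_{\Phi}$ and $\det\hat\Phi=\det\Phi$.

The plan is to factor the inner function associated with $\Xi$, and to perturb its factors one at a time so that $\Delta$ is never too small. We need three lemmas, which are proved after the theorem.

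\begin{lemma}
\label{lem:cheb}
If $\Phi$ is inner of degree $d$ and $\Delta(\Phi)>0$, then $\|\hat\Phi\|_{\infty}\le2\cdot14^d/\Delta(\Phi)$.
\end{lemma}

\begin{lemma}
\label{lem:cont}
Let $F$ and $F'$ have degree $d\ge1$ and equal $I$ at infinity. Suppose that both are inner or both lie in $\Sys(d/2,m)$. If $\|F\|_{\infty}\le g$ and $\|\Pi_F-\Pi_{F'}\|\le\eta\le1/(8dg^2)$, then $\|F'-F\|_{\infty}\le8dg^3\eta$.
\end{lemma}

\begin{lemma}
\label{lem:step}
Let $\Phi$ be inner with $\Delta(\Phi)>0$, and let $\Theta$ be inner of degree two. Put $\rho=b/a$ if the poles of $\Theta$ are real numbers $-b\le-a$, and $\rho=1$ otherwise. For $0<\epsilon\le1/200$ there is an inner $\Theta'$ of degree two with
$$
\|\Theta'-\Theta\|_{\infty}\le192\,\epsilon,\qquad \Delta(\Phi\Theta')\ge\frac{\epsilon^4}{64\rho}\,\Delta(\Phi).
$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:minimal}]
It suffices to treat $\Xi(\infty)=I$ and to produce sections equal to $I$ at infinity. In the general case, apply this to $\Xi(s)\Xi(\infty)^{-1}$, of gain at most $g^2$, with tolerance $\delta/g$. Then add the static section $\Xi(\infty)$ and enlarge $c$.

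Write $\Xi=\hat\Phi$ with $\Phi$ inner of degree $2n$. Group the eigenvalues of $A$ into $n$ pairs. Pair each nonreal eigenvalue with its conjugate, and pair the real eigenvalues consecutively in increasing order. Let $\rho_j$ be the number that Lemma \ref{lem:step} assigns to the $j$th pair. By (\ref{eq:det}), $\det\Xi(x)<0$ exactly when $-x$ lies strictly between the members of a real pair. Corollary \ref{cor:length} therefore gives
\begin{equation}
\rho_1\cdots\rho_n\le(8g)^{16n}. \label{eq:rho}
\end{equation}

A real Schur form of $A$ gives a chain of invariant subspaces that adds one pair of eigenvalues at a time. Restricting $(A,C)$ to them gives inner functions $I=\Phi_0,\Phi_1,\ldots,\Phi_n=\Phi$ whose spaces $\K_{\Phi_j}$ increase. By Lemma \ref{lem:proj} the spaces $\Phi_jL^2_+$ decrease, so $\Theta_j=\Phi_{j-1}^{-1}\Phi_j$ is stable and hence inner. By (\ref{eq:det}) it has degree two, and its poles are the $j$th pair.

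Set $\epsilon=\delta/(10^5n^2g^7)$. Apply Lemma \ref{lem:step} to $\Theta_1,\ldots,\Theta_n$ in turn, each time with the product of the factors already chosen. By (\ref{eq:rho}), the resulting products $\Psi_j=\Theta_1'\cdots\Theta_j'$ satisfy
\begin{equation}
\Delta(\Psi_j)\ge(\epsilon^4/64)^n(8g)^{-16n},\qquad \|\Psi_n-\Phi\|_{\infty}\le192n\epsilon . \label{eq:delta}
\end{equation}
The orthogonal projections $\Pi_{\Psi_n}$ and $\Pi_{\Phi}$ thus differ by at most $384n\epsilon<1$. They have equal ranks, so $\K_{\Psi_n}=(I+\mathcal{E})\K_{\Phi}$ with $\mathcal{E}=\Pi_{\Psi_n}-\Pi_{\Phi}$. Lemma \ref{lem:pert} with $p=g^2$ gives $\|\Pi_{\hat\Psi_n}-\Pi_{\Xi}\|\le4608\,ng^4\epsilon$. Lemma \ref{lem:cont} with $d=2n$ then gives
$$
\|\hat\Psi_n-\Xi\|_{\infty}\le73728\,n^2g^7\epsilon\le\delta .
$$
Our choice of $\epsilon$ meets the smallness hypotheses of both lemmas.

Put $\hat\Psi_0=I$. The spaces $\K_{\Psi_j}$ increase, so their skew-orthogonal complements $\hat\Psi_jL^2_+$ in $L^2_+$ decrease. Hence $\hat\Psi_{j-1}^{-1}\hat\Psi_j$ is stable. Its determinant has degree two, so it lies in $\Sys(1,m)$, and it equals $I$ at infinity. These $n$ factors form a pure cascade with transfer function $\hat\Psi_n$. Every subcascade has the form $\hat\Psi_i^{-1}\hat\Psi_j$. By Lemma \ref{lem:cheb} and (\ref{eq:delta}),
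$$
\Gamma\le\Big(2\cdot14^{2n}\,(64/\epsilon^4)^n\,(8g)^{16n}\Big)^2\le(2ng/\delta)^{cn}
$$
for an absolute constant $c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cheb}]
Choose state coordinates with $\Omega_I=I$, fix $\omega$, and let $H(\lambda)=(1-\lambda)I+\imath\lambda\J$. Both $H(\lambda)$ and $\Omega_{H(\lambda)}$ are affine in $\lambda$. By Cramer's rule,
$$
N(\lambda)=\det\Omega_{H(\lambda)}\cdot F_{H(\lambda)}(\imath\omega)
$$
is a matrix polynomial of degree at most $d$.

For $0\le\lambda\le1/4$ we have $\frac12I\le H(\lambda)\le I$. Hence $0<\det\Omega_{H(\lambda)}\le1$, and the identity $F_H^{\sim}HF_H=H$ gives $\|N(\lambda)\|\le\sqrt2$. A real polynomial of degree at most $d$ that is bounded by one on $[0,1/4]$ is bounded at $\lambda=1$ by the value of the $d$th Chebyshev polynomial at $7$, and so by $14^d$. Applying this to $\Re(u^{\dag}N(\lambda)v)$ for unit vectors $u,v$ gives $\|N(1)\|\le\sqrt2\cdot14^d$. Finally, $F_{\imath\J}=F_{\J}=\hat\Phi$ and $|\det\Omega_{\imath\J}|=\Delta(\Phi)$.
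\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cont}]
Let $R=F^{-1}F'$. Write $R=I+R_++R_-$, where $R_+$ is stable, $R_-$ is antistable, and both are strictly proper. Each has degree at most $d$, because $F'$ is stable and $F^{-1}$ is antistable. Their Hankel operators are $P_+RP_-$ and $P_-RP_+$, and
$$
P_-RP_+-P_+RP_-=RP_+-P_+R=F^{-1}(\Pi_F-\Pi_{F'})FR .
$$
So both Hankel operators have norm at most $g^2\eta\|R\|_{\infty}$. The gain of a strictly proper stable function is at most twice the sum of its Hankel singular values \cite{Glo84}. Therefore $\|R-I\|_{\infty}\le4dg^2\eta\|R\|_{\infty}$. This gives $\|R\|_{\infty}\le2$, and then $\|F'-F\|_{\infty}\le g\|R-I\|_{\infty}\le8dg^3\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $(A,C)$ be a pair for $\Theta$ with $\Omega_I=I$, and put $\tau=-\mathrm{tr}\,A>0$. We keep $A$ and change $C$. For $X\in\mathbb{R}^{2m\times2}$, let $f_1,f_2\in L^2_+$ be the columns of $Xe^{At}$. Then
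$$
\nu(X):=\|f_1\|^2+\|f_2\|^2=\mathrm{tr}(XQX^{\top}),\qquad Q=\int_0^{\infty}e^{At}e^{A^{\top}t}dt .
$$
Suppose that $\nu(X-C)\le\epsilon^2$. Then $f_1,f_2$ are independent, and their Gram determinant is at most $(1+\epsilon)^4\le2$. Let $\Theta'$ be the inner function of the pair $(A,X)$. Lemma \ref{lem:pert} gives $\|\Pi_{\Theta'}-\Pi_{\Theta}\|\le12\epsilon$, and Lemma \ref{lem:cont} gives $\|\Theta'-\Theta\|_{\infty}\le192\epsilon$. It remains to choose $X$.

By Lemma \ref{lem:proj}, $\K_{\Phi\Theta'}$ is the orthogonal sum of $\K_{\Phi}$ and $\Phi\K_{\Theta'}$. Let $G=\hat\Phi^{-1}\Phi$. The component of $\Phi f_i$ skew-orthogonal to $\K_{\Phi}$ is $(P_+-\Pi_{\hat\Phi})\Phi f_i=\hat\Phi P_+Gf_i$. Taking a Schur complement, and using that $\hat\Phi$ preserves the form, we obtain
\begin{equation}
\Delta(\Phi\Theta')\ge\tfrac12\,\Delta(\Phi)\,q(X)^2,\qquad q(X):=[P_+Gf_1,P_+Gf_2]. \label{eq:schur}
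\end{equation}

We next compute the determinant of the quadratic form $q$ on $\mathbb{R}^{2m\times2}$. Since $\hat\Phi L^2_-=\Phi L^2_-$, the function $G$ is antistable. Thus $G(s)=I+\int_0^{\infty}G_0(t)e^{st}dt$ for $\Re s\le0$, with $G_0$ real and integrable. It follows that $P_+G$ maps $Xe^{At}$ to $\tilde Xe^{At}$, where
$$
\tilde X=X+\int_0^{\infty}G_0(t)Xe^{At}dt .
$$
Triangularize $A$ over $\mathbb{C}$, and call its eigenvalues $\lambda_1,\lambda_2$. This shows that the linear map $X\mapsto\tilde X$ has determinant $\det G(\lambda_1)\det G(\lambda_2)$. The latter equals one, because $\det\hat\Phi=\det\Phi$.

Let $\tilde x_1,\tilde x_2$ be the columns of $\tilde X$. From $e^{A^{\top}t}\J_1e^{At}=e^{-\tau t}\J_1$ we get $q(X)=\tilde x_1^{\top}\J\tilde x_2/\tau$. So the symmetric matrix of $q$ has determinant of modulus $(2\tau)^{-4m}$, whatever $\Phi$ may be. The matrix of $\nu$ has determinant $(\det Q)^{2m}$. Considering the $4m$ eigenvalues of $q$ relative to $\nu$, we find $Y$ with
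$$
\nu(Y)=1,\qquad q(Y)^2\ge\frac{1}{4\tau^2\det Q}.
$$

To bound $\det Q$, let $A'$ be the adjugate of $A$. Substitution in $AQ+QA^{\top}=-I$ verifies that $Q=((\det A)I+A'A'^{\top})/(2\tau\det A)$. Since $A+A^{\top}=-C^{\top}C$, we may write $A=-S+\kappa\J_1$ with $S\ge0$ and $\kappa$ real. Then $\kappa^2\le\det A$, and
$$
\tau^2\det Q=\frac{2\det A+\mathrm{tr}(AA^{\top})}{4\det A}=\frac{\tau^2+4\kappa^2}{4\det A}\le\frac{\tau^2}{4\det A}+1\le2\rho .
$$
Hence $q(Y)^2\ge1/(8\rho)$.

Finally, $q(C+\epsilon Y)+q(C-\epsilon Y)-2q(C)=2\epsilon^2q(Y)$. So one of the three choices $X\in\{C,\,C+\epsilon Y,\,C-\epsilon Y\}$ has $|q(X)|\ge\epsilon^2|q(Y)|/2$, and therefore $q(X)^2\ge\epsilon^4/(32\rho)$. Together with (\ref{eq:schur}), this proves the lemma.
\end{proof}

\end{document}
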